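# Gradient Constraints Act as Weight Decay: Minimax Rates for Deep Gradient Interpolation on Random Deep Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Gradient Interpolation (DGI) fits a vector-valued network to differences of logged objective values and penalizes it for not being a gradient field. It has been observed not to overfit. This is puzzling, because the penalty vanishes on every gradient, including gradients of functions that interpolate the noise. We prove that the penalty nevertheless regularizes.

Consider a leaky ReLU network on $[0,1]^d$, $d\ge2$, with at least two hidden layers frozen at Gaussian initialization. Let the last have width $m$ and the others width at least $m\log^2m$. With high probability, the mean squared curl of the output is at least a constant times $m^{-1-1/d}$ times the squared norm of the output weights. This order is sharp.

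Now take $n\le m$ noisy samples from a density bounded above and below, and let the lower widths also be at least $n^2$. Then DGI with a suitably weighted population curl penalty, trained to convergence with no other regularization, estimates the gradient of the expected objective at the minimax rate over a range of Sobolev classes. Depth is needed: with one sufficiently wide hidden layer, DGI interpolates the noise.

## 1 Introduction

Offline optimization seeks a good design from a fixed log of expensive experiments. Dong et al. (2024) introduced its stochastic version, in which the objective $g(\theta,X)$ also depends on an uncontrolled random input $X$. The aim is to estimate the gradient of
$$\nu(\theta)=\mathbb E_X[g(\theta,X)]$$
well enough to run a first-order optimizer. They proposed two methods. *Estimate-Then-Differentiate* (ETD) differentiates a least squares fit of $g$. *Deep Gradient Interpolation* (DGI) trains a vector field whose path integrals match differences of observed values. It adds a balance loss, which penalizes curl, and a loss that penalizes dependence on the path.

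Their central finding is empirical. The gradient accuracy of ETD deteriorates as training continues, and so does that of DGI without its penalties. With either penalty, DGI converges to an accurate gradient and stays there. This matters because no true gradients are available offline to decide when to stop. They gave no error bound for DGI.

**Problem Setting.** Write $Z=(\theta,X)\in\mathcal Z=[0,1]^d$, where $d=d_\theta+d_x\ge2$ and $d_\theta\ge1$. We observe $n$ independent samples
$$Y_i=g(Z_i)+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2),$$
with noise independent of the inputs. The density of $Z$ is bounded above and below by positive constants.

**Motivation.** The natural explanation is that gradient fields form a smaller class than vector fields. That cannot suffice. ETD produces an exact gradient, and any labels can be interpolated by a smooth function whose gradient makes every DGI loss zero. So ***why should a penalty prevent overfitting when it vanishes on the overfitting solutions?***

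The answer we prove is that a deep random network of finite width cannot produce a gradient without also producing some fine-scale curl. This unavoidable curl grows with the output weights, so penalizing it penalizes the weights.

**Contributions.** We study networks with at least two frozen random hidden layers, of which the last is the narrowest. Section 3 gives the precise model.

- **Locking.** The balance loss dominates weight decay of strength $m^{-1-1/d}$, and the exponent is exact (Theorem 3.1). The same holds for every nondegenerate first-order constraint with constant coefficients, such as zero divergence.
- **Optimal rates at convergence.** For $m\ge n$, lower widths also at least $n^2$, and a suitable balance weight, DGI attains the minimax rates for $\nabla g$ and for $\nabla\nu$ over a range of Sobolev classes. No logarithm is lost (Theorem 4.1).
- **Path independence.** For lower widths at least $m^3$ and smooth enough $g$, the worst-case path loss alone gives a polynomial rate, up to a factor $\log m$. Its tuning does not depend on the noise level (Theorem 4.2).
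- **Converses.** On the same features, the error of converged ETD for $\nabla_\theta g$ diverges. With one wide hidden layer, DGI also interpolates the noise (Proposition 4.3).

**Scope.** We train only the output layer. The balance loss is taken in its population form, or over many unlabeled points. The experiments of Dong et al. train all layers, use equal widths, and evaluate the balance loss at the logged points. Our theorems do not cover that configuration.

## 2 Related Work

**Learning Gradient Fields.** Fitting derivatives through line integrals also appears in Lorraine and Hossain (2024) and Hoang et al. (2024). One-hidden-layer networks with tied weights are exact gradients (Chaudhari et al., 2024). The closest precursor of our work is Saremi (2019). By imposing symmetry of the Jacobian term by term, he found that deeper networks can be exact gradients only in degenerate cases. That obstruction is algebraic. We measure the distance from a random deep network to the gradient fields and derive its statistical consequences.

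**Derivative Estimation.** The optimal rates go back to Stone (1982). Ding et al. (2024) obtain suboptimal gradient rates for deep networks using an explicit gradient penalty. A later study of such penalties (arXiv:2612.34297) reaches the optimal gradient rate, up to logarithms, at smoothness two. Doumèche et al. (2024) analyze a differential constraint combined with an explicit Sobolev penalty. Our estimator has no such term: its only penalty is zero on every candidate gradient.

**Locking and Implicit Regularization.** In finite elements, penalizing a constraint that the discrete space cannot satisfy creates spurious stiffness. This is called *locking* (Babuška and Suri, 1992), and we borrow the idea and the name. Jacot et al. (2020) showed that finitely many Gaussian features enlarge the effective ridge parameter, an effect that disappears for overparameterized ridgeless regression. Kernel interpolation in fixed dimension is known to be inconsistent (Rakhlin and Zhai, 2019; Li et al., 2023; Yang, 2025). Our lower bound for ETD adapts the ridge comparison used in the last two papers.

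## 3 Finite Width: Constraints Lock the Weights

**Backbone.** Fix a depth $L\ge2$ and let $\varphi(x)=\max(x,\beta x)$, where $0\le\beta<1$. The hidden widths are $k_1=\dots=k_{L-1}=k$ and $k_L=m$. Starting from $\Phi_0(z)=z$, define
$$u_{l,j}(z)=v_{l,j}\cdot\Phi_{l-1}(z)+b_{l,j},\qquad \Phi_l(z)=k_l^{-1/2}\big(\varphi(u_{l,j}(z))\big)_{j\le k_l}.$$
All weights and biases are independent standard Gaussians. Write $\Phi=\Phi_L$. The trainable model is
$$h_A(z)=A\,\Phi(z),\qquad A=(a_1,\dots,a_m)\in\mathbb R^{q\times m}.$$

For plain ReLU ($\beta=0$) we delete nearly dead units from the last layer. That is, we fix $\kappa\in(0,1)$ and set $a_j=0$ unless $u_{L,j}\ge\kappa$ on a subset of $\mathcal Z$ of volume at least $\kappa$. For $\beta>0$ nothing is deleted.

**Constraints.** Let $\mathcal Dh=\sum_{p=1}^dD_p\,\partial_ph$, where the constant matrices $D_p$ have no common nonzero null vector. Curl and divergence are examples.

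**Conventions.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the Lebesgue $L^2$ norm, and $\|\cdot\|_r$ for the norm of the Sobolev space $H^r$. Throughout,
$$s=\frac{d+3}{2}.$$
"With high probability" means that for every $\delta>0$ the statement holds with probability at least $1-\delta$, once $m$ and $n$ exceed a constant. Constants may depend on $\delta,d,L,\beta,\kappa,r,\mathcal D$ and the density bounds. They never depend on $n,m,k,\sigma,g$ or the penalty weight.

**Theorem 3.1 (Locking).** *Let $k\ge m\log^2m$. With high probability, both of the following hold.*

*(i) For every $A$,*
$$\|\mathcal Dh_A\|^2\ge c\,m^{-1-1/d}|A|^2,\qquad \inf_{\mathcal DF=0}\|h_A-F\|^2\ge c\,m^{-1-3/d}|A|^2 .$$

*(ii) For every $F\in H^s$ with $\mathcal DF=0$, there is an $A$ with $|A|\le C\|F\|_s$ and*
$$\|\mathcal Dh_A\|^2\le Cm^{-1-1/d}\|F\|_s^2,\qquad \|h_A-F\|^2\le Cm^{-1-3/d}\|F\|_s^2 .$$

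*Proof.* See Appendix A.4. ∎

Applying (ii) to a nonzero constant field shows that both exponents in (i) are exact.

Each last-layer unit mixes many lower-layer ridges. Its gradient therefore fluctuates in all directions, essentially independently on each of $C_1m$ small cells. Making the constraint hold on all these cells takes more equations than there are output weights. In a one-hidden-layer network, by contrast, each unit varies in a single direction, and aligning $a_j$ with that direction removes its curl.

## 4 Deep Gradient Interpolation at Convergence

From now on $q=d$ and $\mathcal D$ is the curl. Let $I_h(z,z')$ be the integral of $h$ along the segment from $z'$ to $z$.

### 4.1 Balance Equations

**Training.** Let $\hat h=h_{\hat A}$ minimize $\mathcal L_{\rm rec}+\alpha\mathcal L_{\rm bal}$, where
$$\mathcal L_{\rm rec}(h)=\frac1{n^2}\sum_{i,i'}\big(Y_i-Y_{i'}-I_h(Z_i,Z_{i'})\big)^2,\qquad 
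\mathcal L_{\rm bal}(h)=\frac1{d^2}\sum_{p,p'}\mathbb E_Z\big(\partial_ph^{p'}-\partial_{p'}h^p\big)^2 .$$

**Inference.** As in Dong et al., the first $d_\theta$ outputs are averaged over the same log:
$$\hat\eta(\theta)=\frac1n\sum_{i=1}^n\hat h^{[\theta]}(\theta,X_i).$$

**Theoretical Guarantee.** The estimator is governed by the effective weight decay
$$\lambda=\alpha\,m^{-1-1/d}.$$

**Theorem 4.1.** *Let $m\ge n$ and $k\ge\max(m\log^2m,\,n^2)$. Let $\|g\|_r\le1$, where $1<r\le(d+5)/2$. If $1/n\le\lambda\le1$, then with high probability*
$$\|\hat h-\nabla g\|^2\le C\Big(\lambda^{\frac{2r-2}{d+5}}+\frac{\sigma^2}{n}\lambda^{-\frac{d+2}{d+5}}\Big),\qquad
\|\hat\eta-\nabla\nu\|^2\le C\Big(\lambda^{\frac{2r-2}{d+5}}+\frac{\sigma^2}{n}\lambda^{-\frac{d_\theta+2}{d+5}}\Big).$$
*The same bounds hold at any fixed time $\tau\ge1/\lambda$ of gradient flow started at $A=0$. They also hold if $\mathcal L_{\rm bal}$ is replaced by its average over at least $m^2$ independent uniform points.*

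*For every $\lambda>0$, with high probability $\|\hat h\|^2\le C(1+\sigma^2)/\lambda$.*

*Proof.* See Appendix A.6. ∎

Fix $\sigma>0$ and suppose $r\ge(d_x+5)/2$. The choice $\lambda=n^{-(d+5)/(2r+d_\theta)}$ is then admissible and gives
$$\|\hat\eta-\nabla\nu\|^2\le C(1+\sigma^2)\,n^{-\frac{2(r-1)}{2r+d_\theta}} .$$
This is the classical minimax rate for a first derivative in dimension $d_\theta$ (Stone, 1982). No estimator improves on it, even when $g$ does not depend on $x$. Likewise, for $r\ge5/2$, the choice $\lambda=n^{-(d+5)/(2r+d)}$ gives the minimax rate for $\nabla g$.

The theorem also shows that ***enforcing the balance equations too strongly destroys the estimator***. If $\alpha\gg m^{1+1/d}$, the fitted field collapses to zero, although the true gradient has zero balance loss.

For the values $m=500$, $d=6$, $n=128$ used by Dong et al., the window $1/n\le\lambda\le1$ is roughly $11\le\alpha\le1400$. Their ablation improves as $\alpha$ rises to $1000$. This agreement is only suggestive, since it ignores constants and the differences listed in Section 1.

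### 4.2 Path Independence

The second penalty of Dong et al. takes the worst case over paths. Without a length limit it is infinite unless $h$ is an exact gradient, so we impose one:
$$\mathcal L_{\rm path}(h)=\frac1{n^2}\sum_{i,i'}\ \sup_{\Gamma}\Big(Y_i-Y_{i'}-\int_\Gamma h\Big)^2 .$$
The supremum runs over piecewise $C^1$ paths in $\mathcal Z$ from $Z_{i'}$ to $Z_i$ of length at most $T$.

**Theorem 4.2.** *Let $m\ge n$, $k\ge m^3$ and $\|g\|_{(d+5)/2}\le1$. Put $\mu=\sqrt{(\log n)/n}$ and $T=\mu\,m^{s/d}$, and assume $\sigma\mu\le1/2$. With high probability, every minimizer $\hat h=h_{\hat A}$ of $\mathcal L_{\rm path}$ satisfies*
$$\|\hat h-\nabla g\|^2+\|\hat\eta-\nabla\nu\|^2\le C\,(\sigma\mu+\mu^2)^{\frac{d+3}{d+5}}\log m .$$

*Proof.* See Appendix A.7. ∎

This rate is slower than the minimax rate, but $T$ does not depend on $\sigma$. The induced penalty is multiplied by the size of the residuals, as in the square-root Lasso (Belloni et al., 2011) and in adversarial linear regression (Ribeiro et al., 2023).

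### 4.3 When the Regularization Is Absent

**Proposition 4.3.**

*(i) Let $m\ge n$, $k\ge m\log^2m$ and $g\in H^1$. Let $\hat g=\hat a\cdot\Phi$ be the minimum-norm least squares fit, which is ETD trained to convergence from zero. With high probability over the backbone and the inputs,*
$$\mathbb E_\epsilon\|\nabla_\theta\hat g-\nabla_\theta g\|^2\ge c\,\sigma^2n^{1/(4d+7)} .$$

*(ii) Take $L=1$, delete no units, and fix data with distinct inputs. Almost surely, for all large $m$, both DGI objectives have minimum zero for all $\alpha$ and all $T\ge\sqrt d$. For $\alpha>0$, every minimizer of $\mathcal L_{\rm rec}+\alpha\mathcal L_{\rm bal}$ is the gradient of a function that interpolates the labels.*

*(iii) Take $L=2$ and $m\ge Ck$. With high probability, the model contains every field that the first hidden layer alone can produce, including its exact gradients.*

*Proof.* See Appendix A.8. ∎

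Part (i) concerns the field before averaging over $X$, and it makes no claim about ETD with explicit regularization. Part (iii) shows that for $L=2$ the width condition of Theorem 3.1 is necessary up to the logarithmic factor.

## 5 Conclusion

On frozen deep features whose last layer is the narrowest, the balance loss supplies weight decay of strength $\alpha m^{-1-1/d}$. Under the conditions of Theorem 4.1, this alone makes DGI minimax optimal at convergence. The effect needs depth, and it fades with width unless $\alpha$ grows accordingly. Whether it survives feature learning remains open.

---

# Supplementary Materials

## A Proofs of Theoretical Results

### A.1 Notation and Standard Tools

We also regard $\Phi_l$ as the operator $a\mapsto a\cdot\Phi_l(\cdot)$. Bounds in expectation are converted to high-probability bounds by Markov's inequality without comment. Put
$$\|f\|_{(t)}^2=\|f\|^2+t^{-2}\|\nabla f\|^2,\qquad \operatorname{dist}(h)=\inf_{f\in H^1}\|h-\nabla f\| .$$
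Let $\chi$ be the $L^2$-normalized multiple of $\prod_p\exp(-1/(z_p(1-z_p)))$ on the unit cube, extended by zero.

We use Gaussian concentration, symmetrization and contraction (Ledoux and Talagrand, 1991), together with three further facts.

**(T1)** (Rudelson, 1999; Vershynin, 2012, Theorem 5.48.) Let $x_1,\dots,x_N$ be i.i.d. in a Hilbert space, $N\ge2$. Put $\Sigma=\mathbb E\,x_1\otimes x_1$ and $\Delta=N^{-1}\log N\cdot\mathbb E\max_i\|x_i\|^2$. Then
$$\mathbb E\Big\|\frac1N\sum_ix_i\otimes x_i-\Sigma\Big\|_{\rm op}\le C\big(\sqrt{\|\Sigma\|_{\rm op}\Delta}+\Delta\big).$$

**(T2)** (Bach, 2017, Appendix D.) On $S^d$, the kernel $|\omega\cdot x|$ acts on spherical harmonics of degree $j$ by a multiplier. It is zero for odd $j$, and its absolute value is of exact order $(1+j)^{-s}$ for even $j$.

**(T3)** (Iwaniec and Lutoborski, 1993.) On a cube, $\operatorname{dist}(h)\le C\|\operatorname{curl}h\|$.

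### A.2 Regularity of the Features

Let $u$ be a pre-activation in layer $l$. Conditionally on the lower layers, let $\Sigma_l$ and $K_l$ be the second-moment kernels of $u$ and $\varphi(u)$. Part (c) below is a version, with biases, of known results on infinite-width kernels (Daniely et al., 2016; Bietti and Bach, 2021).

**Lemma A.1.** *On the cube $[-1,2]^d$:*

*(a) $\mathbb E\|u\|_{W^{1,p}}^p\le C_p$ for every finite $p$. Hence $\mathbb E\|u\|^2_{C^{3/4}}\le C$.*

*(b) $\mathbb E|\nabla u(z)-\nabla u(z')|^2\le C|z-z'|$.*

*(c) There are deterministic kernels $\Sigma_l^\infty,K_l^\infty$ whose reproducing kernel Hilbert spaces embed continuously in $H^s$, and*
$$\mathbb E\sup|\Sigma_l-\Sigma_l^\infty|+\mathbb E\sup|K_l-K_l^\infty|\le Ck^{-1/2}.$$

*Proof.* (a) Given the lower layers, $u(z)$ and $\partial_pu(z)$ are Gaussian with variances $1+|\Phi_{l-1}(z)|^2$ and $|\partial_p\Phi_{l-1}(z)|^2$. These squared norms are averages over units, so Jensen's inequality and induction give the first claim. Morrey's inequality gives the second.

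(b) The left side is zero in layer 1. In the layer above $u$, it equals $\mathbb E|\nabla\varphi(u)(z)-\nabla\varphi(u)(z')|^2$. Integrating over the bias alone, $u(z)$ and $u(z')$ have opposite signs with probability at most $|u(z)-u(z')|$. So this expectation is at most
$$2\,\mathbb E|\nabla u(z)-\nabla u(z')|^2+2\,\mathbb E\big[|\nabla u(z)|^2|u(z)-u(z')|\big].$$
The pointwise moment bounds from (a) complete the induction.

(c) Let $\cos\vartheta$ be the conditional correlation of $u(z)$ and $u(z')$. The arc-cosine formula (Cho and Saul, 2009) gives
$$K_l(z,z')=\frac{1+\beta^2}2\Sigma_l(z,z')+\frac{(1-\beta)^2}{2\pi}\sqrt{\Sigma_l(z,z)\Sigma_l(z',z')}\,(\sin\vartheta-\vartheta\cos\vartheta).\tag{1}$$
Set $\Sigma_1^\infty=1+z\cdot z'$, define $K_l^\infty$ from $\Sigma_l^\infty$ by (1), and set $\Sigma_{l+1}^\infty=1+K_l^\infty$.

The difference $\Sigma_{l+1}-1-K_l$ is an average of $k$ conditionally independent centered elements of $W^{1,p}$ in $2d$ variables. For $p>2d$ this space has type 2 and embeds in the continuous functions. By (a), the expected supremum is therefore $O(k^{-1/2})$. On covariance matrices with diagonal at least 1, the map (1) is locally Lipschitz and has linear growth. The convergence claim follows by induction.

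For the embedding, write $y=z'-z$. Call a function *regular* if it is smooth in $(z,|y|,y/|y|)$ up to $|y|=0$. We claim that each limiting kernel has the form
$$c_1+c_2\,z\cdot z'+|y|^3G,\qquad G\text{ regular}.\tag{2}$$
Since $u$ and $|u|$ are uncorrelated processes, $K_l^\infty\succeq\Sigma_l^\infty/4$. Thus $\Sigma_l^\infty\succeq c\Sigma_1^\infty$, and the $2\times2$ Gram determinant of $\Sigma_l^\infty$ at $z,z'$ is at least $c|y|^2$. If $\Sigma_l^\infty$ has the form (2), that determinant is $|y|^2$ times a positive regular function. Hence $\vartheta$ is $|y|$ times a regular function. Since $\sin\vartheta-\vartheta\cos\vartheta$ vanishes to third order, (1) preserves (2).

Multiply (2) by smooth cutoffs in $z$ and $z'$, and take the Fourier transform in $y$. The part of $|y|^3G$ with $|y|\asymp2^{-j}$ contributes $O(2^{-j(d+3)}(1+2^{-j}|\xi|)^{-M})$ for every $M$. So the transform and all its $z$-derivatives are $O((1+|\xi|)^{-2s})$. By Schur's test in Fourier variables, the kernel maps $H^{-s}$ to $H^s$. This is the embedding. ∎

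For $t\ge2$, define $S_tu$ as follows. Multiply $u$ by a smooth cutoff that equals 1 on $\mathcal Z$ and is supported in $(-1,2)^d$. Then truncate its Fourier series smoothly at frequency $t$, and restrict to $\mathcal Z$. The operator $S_t$ has rank $O(t^d)$ and is uniformly bounded on $L^\infty$ and $C^{3/4}$.

Let $\mathbb E'$ denote expectation given the lower layers. With high probability,
$$\mathbb E'\|u-S_tu\|_{(t)}\le Ct^{-3/2},\qquad\text{and, if }k\ge t^6,\qquad \mathbb E'\|u-S_tu\|_\infty\le Ct^{-3/2}\sqrt{\log t}.\tag{3}$$
For the first bound, average (b) over shifts of size $1/t$. By Parseval's identity, the gradient has expected energy $O(1/t)$ above frequency $t$.

For the second, use (c) and $\|F-S_tF\|_\infty\le Ct^{d/2-s}\|F\|_s$. The conditional variance of $u-S_tu$ at each point is $O(t^{-3}+k^{-1/2})$. Take the maximum over a grid of mesh $t^{-2}$, and use (a) between grid points.

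### A.3 Approximation

**Lemma A.2.** *Let $t\ge2$, $k\ge C_*t^d\log t$ and $k_l\ge C_*t^d$, where $C_*$ is a large constant. With high probability there is a linear map $F\mapsto a$ on $H^s$ such that*
$$|a|\le C\|F\|_s,\qquad \|\Phi_la-F\|_{(t)}\le Ct^{-s}\|F\|_s .$$
*If also $k\ge t^{3d}$, then for each fixed $F$, with high probability some $a$ satisfies $|a|\le C\|F\|_s$ and $\|\Phi_la-F\|_\infty\le Ct^{-s}\sqrt{\log t}\,\|F\|_s$.*

*Proof.* Let $\|\cdot\|_*$ denote the norm dual to the one in use.

**First layer.** Put $\psi_\omega(z)=\varphi(\omega\cdot(z,1))$ for $\omega\in S^d$. The map $z\mapsto(z,1)/|(z,1)|$ embeds $\mathcal Z$ in an open hemisphere. Extend $F/|(z,1)|$ to an even function in $H^s(S^d)$. By (T2),
$$F=\int p_F(\omega)\psi_\omega\,d\omega,\qquad \|p_F\|_{L^2(S^d)}\le C\|F\|_s.\tag{4}$$

Use the norm $\|\cdot\|_{(t)}$. For a functional $\xi$, let $x_\xi(\omega)=\xi(\psi_\omega)$. The part of $x_\xi$ of degree at most $t$ is bounded pointwise by $Ct^{d/2}\|x_\xi\|$. The remaining part is $\xi$ applied to the part of $\psi_\omega$ of degree above $t$, which has $(t)$-norm $O(t^{-3/2})$ by (T2). Hence
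$$\sup_\omega x_\xi(\omega)^2\le Ct^d\big(\|x_\xi\|^2+t^{-2s}\|\xi\|_*^2\big).$$
With high probability, at least half of the first-layer units have parameter norm at least 1. Their directions are i.i.d. uniform. Apply (T1) to these directions, in the Hilbert norm defined by the parenthesis. Together with (4), this gives
$$\sup_{\|F\|_s\le1}\xi(F)\le C\|x_\xi\|\le C|\Phi_1^*\xi|+Ct^{-s}\|\xi\|_*\quad\text{for all }\xi.\tag{5}$$

**Higher layers.** We use a small-ball argument in the style of Mendelson (2015). Fix the lower layers and write $u=\Psi v$, where the standard Gaussian vector $v$ includes the bias. Use either $\|\cdot\|_{(t)}$ or $\|\cdot\|_\infty$. Let $w$ be the corresponding bound in (3), and put $\varepsilon=wt^{-d/2}$.

By Lemma A.1(a) and the independent bias, the event $G=\{u\ge1\text{ on }\mathcal Z\}$ has conditional probability at least a constant. On $G$ the unit is not deleted and $\varphi(u)=u$. Gaussian anti-concentration gives $\mathbb E'[1_G|x\cdot v|]\ge c_0|x|$ for all $x$.

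Let $\Xi=\{\xi:|\Psi^*\xi|=1,\ \|\xi\|_*\le1/\varepsilon\}$, and let $\Pi$ project onto the row space of $S_t\Psi$. Then
$$\xi(u)=\Psi^*\xi\cdot\Pi v+\xi\big((I-S_t)\Psi(I-\Pi)v\big).$$
By Jensen's inequality, $\mathbb E'\sup_\Xi|\xi(u)|\le Ct^{d/2}+w/\varepsilon\le Ct^{d/2}$. Symmetrization and contraction yield
$$\mathbb E'\sup_{\xi\in\Xi}\Big|\frac1{k_l}\sum_j1_{G_j}|\xi(u_{l,j})|-\mathbb E'[1_G|\xi(u)|]\Big|\le C\sqrt{t^d/k_l}.$$
For large $C_*$, with high probability $|\Phi_l^*\xi|\ge c_0/2$ on $\Xi$. By homogeneity,
$$|\Phi_{l-1}^*\xi|\le|\Psi^*\xi|\le C|\Phi_l^*\xi|+\varepsilon\|\xi\|_*\quad\text{for all }\xi.\tag{6}$$

**Conclusion.** Inequalities (5) and (6) compare support functions. By Hahn–Banach, (5) is the first claim for $l=1$. Likewise, (6) says that each $\Phi_{l-1}b$ is within $\varepsilon|b|$ of some $\Phi_la$ with $|a|\le C|b|$. Iterating proves the first claim. Minimizing $\|\Phi_la-F\|_{(t)}^2+t^{-2s}|a|^2$ makes the choice linear.

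For the uniform norm, replace (5) by the Monte Carlo average of (4) over the first-layer units. Symmetrization and contraction bound its expected uniform error by $Ck^{-1/2}\|F\|_s\le Ct^{-s}\|F\|_s$. Then iterate (6). ∎

### A.4 Proof of Theorem 3.1

Part (ii) is Lemma A.2 for $l=L$ and $t=cm^{1/d}$, applied to each component of $F$. We prove (i).

**Step 1: local measurements.** Choose an integer $t$ with $N=t^d\in[C_1m,2^dC_1m]$. The constant $C_1$ is fixed in Step 4. Divide $\mathcal Z$ into $N$ cubes $Q$ with lower corners $z_Q$, and put
$$\chi_Q(z)=t^{d/2}\chi(t(z-z_Q)),\qquad e_{Q,p}=\frac{\partial_p\chi_Q}{t\,\|\partial_1\chi\|}.$$
Each of these two families is orthonormal. Let $U:\mathbb R^{Nd}\to L^2$ be the isometry with columns $e_{Q,p}$. By scaling, $\|Ux\|_s\le Ct^s|x|$.

**Step 2: independent fluctuations.** Write $\Psi=\Phi_{L-1}$. Apply Lemma A.2 to layer $L-1$ at the finer resolution $t'=(m\sqrt{\log m})^{1/d}$. We obtain a matrix $B$ with
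$$\|B\|_{\rm op}\le1/\tau,\qquad\tau=ct^{-s},\qquad \varepsilon:=\|\Psi B-U\|_{\rm op}\le C(t/t')^s\longrightarrow0 .$$
We may realize the last-layer weights as $v_j=v_j'+\tau B\gamma_j$, where $\gamma_j\sim\mathcal N(0,I_{Nd})$ and $v_j'\sim\mathcal N(0,I-\tau^2BB^\top)$ are independent. Then
$$u_j=u_j'+\tau\Psi B\gamma_j,\qquad u_j'=\Psi v_j'+b_j .$$
Condition on everything except the $\gamma_j$. The vectors
$$V_j=\tau^{-1}U^*\varphi(u_j)\in\mathbb R^{Nd}$$
are independent, and $V_j$ is a 2-Lipschitz function of $\gamma_j$.

Put $\pi_j(z)=\mathbb E_\gamma\,\varphi'(u_j(z))\in[0,1]$. Gaussian integration by parts gives $\operatorname{Var}f(\gamma)\ge|\mathbb E\nabla f(\gamma)|^2$ for Lipschitz $f$. Therefore
$$\operatorname{Var}(x\cdot V_j)\ge|(\Psi B)^*(\pi_jUx)|^2\ge\tfrac12|U^*(\pi_jUx)|^2-\varepsilon^2|x|^2.\tag{7}$$

**Step 3: retained units fluctuate on many cells.** Call $j$ *live* if $\pi_j\ge c_2$ on a set of volume at least $c_2$. This property does not depend on $\gamma$. If $\beta>0$, every unit is live with $c_2=\beta$.

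Suppose $\beta=0$. With probability $1-me^{-cN}$, all units satisfy $\|u_j-u_j'\|\le C\tau\sqrt N=O(t^{-3/2})$. Each retained unit then has $u_j'>0$ on a set of volume at least $\kappa/2$, and $\pi_j\ge1/2$ there. So every retained unit is live with $c_2=\kappa/2$.

For live $j$, at least a fraction $c_2/2$ of the cubes meet $\{\pi_j\ge c_2\}$ in relative volume at least $c_2/2$. Let $Q$ be such a cube, and let $x$ be supported on its $d$ coordinates. Then
$$\int\pi_j(Ux)^2\ge c|x|^2,\qquad\text{so}\qquad|U^*(\pi_jUx)|\ge c|x|.\tag{8}$$
Indeed, each directional derivative of $\chi$ is a nonzero analytic function on the open cube. By compactness, the volume on which it is smaller than $\varsigma$ in absolute value tends to zero with $\varsigma$, uniformly in the direction.

**Step 4: the weights cannot cancel the fluctuations.** For $A$ supported on live units, define
$$W(A)=\Big(\sum_j\sum_p(V_j)_{Q,p}\,D_pa_j\Big)_Q .$$
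Fix $|A|=1$. By Cauchy–Schwarz, $W(A)$ is a $C$-Lipschitz function of $(\gamma_j)_j$, so its covariance is at most $CI$. The assumption on $\mathcal D$ gives $\sum_p|D_pa|^2\asymp|a|^2$. Hence (7), (8) and independence over $j$ show that the trace of this covariance lies in $[cN,CN]$ for large $m$. These constants do not depend on $C_1$.

The linear map $A\mapsto\mathbb E_\gamma W(A)$ has rank at most $qm$. Let $\Pi$ project onto the orthogonal complement of its range. Then $\Pi W(A)$ is centered, and
$$cN-Cqm\le\mathbb E_\gamma|\Pi W(A)|^2\le CN .$$
For large $C_1$, Gaussian concentration gives $|\Pi W(A)|\in[c\sqrt N,C\sqrt N]$ with probability at least $1-2e^{-cN}$.

The unit sphere has a net of any fixed small mesh with $e^{O(m)}$ points. For large $C_1$, both bounds hold on the whole net with high probability. The upper bound on the net controls the operator norm of $\Pi W$, which lets us extend the lower bound to the sphere. Thus
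$$|W(A)|\ge c\sqrt N\,|A|\quad\text{for all admissible }A.$$

**Step 5: return to the constraint.** Integration by parts gives
$$\tau m^{-1/2}W(A)_Q=\sum_pD_p\int h_A\,e_{Q,p}=-\frac1{t\|\partial_1\chi\|}\int\chi_Q\,\mathcal Dh_A .$$
Bessel's inequality for $(\chi_Q)$ yields $\|\mathcal Dh_A\|\ge ct^{1-s}|A|$. If $\mathcal DF=0$, the middle expression is unchanged when $h_A$ is replaced by $h_A-F$. Bessel's inequality for $(e_{Q,p})$ then yields $\|h_A-F\|\ge ct^{-s}|A|$. Since $t\asymp m^{1/d}$, this proves (i). ∎

### A.5 Coercivity of the Empirical Loss

Assume $m\ge n$, $k\ge n^2$ and $1/n\le\lambda\le1$. Put $R=\lfloor\lambda^{-1/(d+5)}\rfloor$, so that $\lambda\asymp R^{-2s-2}$ and $R^{d+5}\le n$. Let $P_R$ be the $L^2$ projection onto piecewise polynomials of degree at most $s$ on the grid of mesh $1/R$.

Let $\mathsf M$ be either the identity, with $d_*=d$, or the average over the law of $X$, with $d_*=d_\theta$. In both cases $\mathsf M$ is bounded on $L^2$, $L^\infty$ and $H^s$. With high probability,
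$$\|\Phi a\|_{C^{3/4}}\le C|a|,\qquad\|(I-P_R)\Phi\|_{\rm op}\le CR^{-s},\qquad\|(I-P_R)\mathsf M\Phi\|_{\rm HS}^2\le CR^{d_*-2s}.\tag{9}$$

The first bound follows from Lemma A.1(a) and Cauchy–Schwarz, for any widths.

For the second, condition on the lower layers and consider the vectors $(I-P_R)\varphi(u_j)$. By Lemma A.1(c), their second-moment operator has norm $O(R^{-2s}+k^{-1/2})=O(R^{-2s})$. Their norms are at most $CR^{-1}\|\nabla u_j\|$, and the $u_j$ are Gaussian. So (T1) applies with $\Delta\le CR^{-2}m^{-1}\log^2m\le CR^{-2s}$.

For the third, use $\|(I-P_R)\mathsf MF\|_\infty\le CR^{d_*/2-s}\|F\|_s$. By Lemma A.1(c), the conditional second moment of $(I-P_R)\mathsf M\varphi(u)$ at each point is $O(R^{d_*-2s}+k^{-1/2})$. Integrating gives the bound.

Define the quadratic forms
$$\|h\|_n^2=\frac1{n^2}\sum_{i,i'}I_h(Z_i,Z_{i'})^2,\qquad\mathcal P(A)=\operatorname{dist}(h_A)^2+\lambda|A|^2,\qquad\bar{\mathcal Q}(A)=\mathbb E\,I_{h_A}(Z,Z')^2+\mathcal P(A),$$
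where $Z,Z'$ are independent inputs. Every fixed convex combination of $Z$ and $Z'$ has density at most $C$. Hence
$$\mathbb E\,I_h(Z,Z')^2\le C\|h\|^2.\tag{10}$$

**Lemma A.3.** *With high probability, for all $A$,*
$$\|h_A\|^2\le CR^2\bar{\mathcal Q}(A),\qquad\bar{\mathcal Q}(A)\le4\big(\|h_A\|_n^2+\mathcal P(A)\big).$$

*Proof.* Write $h=h_A=\nabla f+h^\perp$, with $\|h^\perp\|=\operatorname{dist}(h)$ and $\mathbb Ef(Z)=0$. Since $f(Z)-f(Z')=I_h-I_{h^\perp}$, (10) and the lower density bound give $\|f\|^2\le C\bar{\mathcal Q}(A)$.

Let $\psi$ equal $P_Rh$ multiplied, on each grid cell $Q$, by $\chi(R(z-z_Q))$. Equivalence of norms on polynomials and scaling give
$$\|P_Rh\|^2\le C\langle P_Rh,\psi\rangle,\qquad\|\psi\|+R^{-1}\|\operatorname{div}\psi\|\le C\|P_Rh\| .$$
Insert $P_Rh=\nabla f+h^\perp-(I-P_R)h$ and integrate by parts. With (9), this yields
$$\|h\|\le C\big(R\|f\|+\|h^\perp\|+R^{-s}|A|\big)\le CR\,\bar{\mathcal Q}(A)^{1/2}.$$

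Next, comparing $h$ with its cell averages gives
$$\|h\|_\infty^2\le C\big(R^d\|h\|^2+R^{-3/2}|A|^2\big).\tag{11}$$
Thus $\sup I_h^2\le CR^{d+7/2}\bar{\mathcal Q}(A)$. Apply (T1), in the norm $\bar{\mathcal Q}^{1/2}$, to the mean of $I_h^2$ over $\lfloor n/2\rfloor$ disjoint pairs of inputs. Its expected deviation in operator norm tends to zero, because $R^{d+7/2}\log n=o(n)$. The mean over all distinct pairs is an average of such means, so it obeys the same bound. The second claim follows. ∎

### A.6 Proof of Theorem 4.1

Let $\mathcal Q(A)=\|h_A\|_n^2+\alpha\mathcal L_{\rm bal}(h_A)$, and identify quadratic forms with their matrices. We have $\alpha\ge1$ and $\mathcal L_{\rm bal}(h)\asymp\|\operatorname{curl}h\|^2$. Theorem 3.1(i) and (T3) give $\alpha\mathcal L_{\rm bal}(h_A)\ge c\mathcal P(A)$. By Lemma A.3,
$$\mathcal Q\succeq c\,\bar{\mathcal Q}.\tag{12}$$

Let $\mathsf M_n$ be the average over $X_1,\dots,X_n$, and let $\mathsf M_X$ be the population average. By (9),
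$$\mathbb E\|(\mathsf M_n-\mathsf M_X)\Phi\|_{\rm HS}^2\le C/n.\tag{13}$$

**Bias.** By extension and smoothing, there is a $g_R$ with
$$\|g-g_R\|_{(R)}\le CR^{-r},\qquad\|g_R\|_{s+1}\le CR^{s+1-r}.$$
Apply Theorem 3.1(ii) to $\nabla g_R$ and call the result $A^*$. Since $m^{-1-3/d}\le\lambda$,
$$\lambda|A^*|^2+\alpha\mathcal L_{\rm bal}(h_{A^*})+\|h_{A^*}-\nabla g_R\|^2\le CR^{-2r}.$$
Let $J_0$ be the objective with noiseless labels, and let $A^0$ minimize it. By (10), $J_0(A^*)\le CR^{-2r}$ with high probability. Also $\mathcal Q(A^*-A^0)=J_0(A^*)-J_0(A^0)$. So (12) and Lemma A.3 give
$$\|h_{A^0}-\nabla g\|^2\le CR^{2-2r},\qquad\lambda|A^0|^2\le CR^{-2r}.$$
Since $\lambda n\ge1$, (13) also gives $\|\mathsf M_nh_{A^0}^{[\theta]}-\nabla\nu\|^2\le CR^{2-2r}$.

**Variance.** We have $\hat A-A^0=\mathcal Q^{-1}\ell$, where
$$\ell\cdot A=\frac2{n^2}\sum_i\epsilon_i\sum_{i'}I_{h_A}(Z_i,Z_{i'}),\qquad\operatorname{Var}_\epsilon(\ell\cdot A)\le\frac{4\sigma^2}n\|h_A\|_n^2.\tag{14}$$
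Therefore $\operatorname{Cov}_\epsilon(\hat A)\preceq4\sigma^2n^{-1}\mathcal Q^{-1}\preceq C\sigma^2n^{-1}\bar{\mathcal Q}^{-1}$.

Let $(A_j)$ be a $\bar{\mathcal Q}$-orthonormal basis. The map $A\mapsto P_R\mathsf Mh_A$ has rank $O(R^{d_*})$. By Lemma A.3, its norm relative to $\bar{\mathcal Q}^{1/2}$ is $O(R)$. For the complementary part, use $\bar{\mathcal Q}\succeq\lambda I$ and (9). Together these give
$$\sum_j\|\mathsf Mh_{A_j}\|^2\le CR^{d_*+2}+C\lambda^{-1}R^{d_*-2s}\le CR^{d_*+2}.$$
By (13), replacing $\mathsf M_X$ with $\mathsf M_n$ costs an additional $C/(\lambda n)\le C$. So the variance is $O(\sigma^2R^{d+2}/n)$ for $\hat h$ and $O(\sigma^2R^{d_\theta+2}/n)$ for $\hat\eta$. This proves the two main bounds.

**Finite training time.** Gradient flow equals $(I-e^{-2\tau\mathcal Q})\hat A$ at time $\tau$. Its covariance obeys the same bound, and its mean has norm at most $|A^0|$. For $\tau\ge1/\lambda$, the extra bias satisfies
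$$\mathcal Q(e^{-2\tau\mathcal Q}A^0)\le|A^0|^2/\tau\le CR^{-2r}.$$

**Finitely many collocation points.** By Theorem 3.1(i),
$$|\operatorname{curl}h_A(z)|^2\le Cm^{3/2}|\nabla\Phi(z)|^2\,\|\operatorname{curl}h_A\|^2 .$$
By Lemma A.1(a), the expected maximum of $|\nabla\Phi|^2$ over $N$ uniform points is $O(N^{1/10})$. For $N\ge m^2$, (T1) shows that the sampled loss is comparable to $\|\operatorname{curl}h_A\|^2$ uniformly in $A$. This comparability is all that the proof used.

**Collapse.** Comparing with $A=0$ gives $c\lambda|\hat A|^2\le\mathcal L_{\rm rec}(0)\le C(1+\sigma^2)$. Finally, $\|\hat h\|\le C|\hat A|$. ∎

### A.7 Proof of Theorem 4.2

**Long loops detect the distance to gradients.** For continuous $h$, let $\rho$ be the supremum of $|\oint_\Gamma h|/|\Gamma|$ over loops in $\mathcal Z$, where $|\Gamma|$ is the length. Use the usual shortest-path potential
$$f(z)=\inf_{\Gamma:\,0\to z}\Big(\int_\Gamma h+\rho|\Gamma|\Big).$$
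It is finite and satisfies $|f(z)-f(z')-I_h(z,z')|\le\rho|z-z'|$. Hence $\operatorname{dist}(h)\le\rho$.

Cut any loop longer than $4\sqrt d$ into arcs with lengths in $[\sqrt d,2\sqrt d]$, and close each arc through the origin. This preserves the total integral and at most triples the total length. So some loop of length at most $4\sqrt d$ has ratio at least $\rho/4$. Since $T\to\infty$, we can repeat that loop until its length lies in $[T/4,T/2]$.

Let $\Delta(h)$ be the supremum of $|\oint h|$ over loops of length at most $T/2$. By the above and Theorem 3.1(i),
$$\Delta(h_A)\ge\frac T{16}\operatorname{dist}(h_A)\ge c\mu|A|.\tag{15}$$
Such a loop can be attached to a segment, in either orientation, by going to it and returning along the same line. Therefore
$$\mathcal L_{\rm path}(h)\ge\frac1{n^2}\sum_{i,i'}\big(|Y_i-Y_{i'}-I_h(Z_i,Z_{i'})|+\Delta(h)\big)^2.\tag{16}$$

**Comparison with an approximant.** Put $B=\sqrt{\log m}$. Lemma A.2 provides $A^*$ with $|A^*|\le C$ and $\|h_{A^*}-\nabla g\|_\infty\le CBm^{-s/d}$. Let an overline denote the average over pairs, and write
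$$\varepsilon_{ii'}=\epsilon_i-\epsilon_{i'},\qquad e_{ii'}=I_{\hat h-\nabla g}(Z_i,Z_{i'}),\qquad x^2=\overline{e^2},\qquad\Delta=\Delta(\hat h).$$
Optimality and (16) give
$$\overline{(|\varepsilon-e|+\Delta)^2}\le\overline{(|\varepsilon|+CB\mu)^2}.$$
With high probability $\sigma\le\overline{|\varepsilon|}\le2\sigma$, so $2\,\overline{|\varepsilon-e|}\ge\sigma-x$. Expanding the squares,
$$\tfrac12(x^2+\Delta^2)+\sigma\Delta\le2\,\overline{\varepsilon e}+CB\sigma\mu+CB^2\mu^2 .$$

The features and $g$ are bounded. So (14), and the same computation for $\nabla g$, give $\overline{\varepsilon e}\le C\sigma n^{-1/2}(|\hat A|+1)$. Since $\mu\sqrt n\to\infty$, (15) shows that $2\,\overline{\varepsilon e}\le\sigma\Delta/2+\sigma\mu$ for large $n$. With $\lambda=\sigma\mu+\mu^2\in[1/n,1]$, it follows that
$$\Delta\le CB\mu,\qquad|\hat A|\le CB,\qquad x^2\le CB^2\lambda .$$

Using (15) once more, $A=\hat A-A^*$ satisfies $\|h_A\|_n^2+\mathcal P(A)\le CB^2\lambda$. Lemma A.3 gives
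$$\|\hat h-\nabla g\|^2\le CB^2R^2\lambda\le CB^2\lambda^{(d+3)/(d+5)}.$$
By (13), empirical averaging adds at most $CB^2/n$. ∎

### A.8 Proof of Proposition 4.3

(i) Put $R=\lfloor n^{1/(d+7/4)}\rfloor$. For labels $y$, let $\tilde g_y=\Phi\tilde a$, where $\tilde a$ minimizes
$$\frac1n\sum_i(y_i-\Phi a(Z_i))^2+R^{-2s}|a|^2 .$$
By the singular value decomposition, each linear functional of $\tilde g_Y$ has noise variance no larger than the same functional of $\hat g$.

As in (11), $\|\Phi a\|_\infty^2\le CR^{d+3/2}(\|\Phi a\|^2+R^{-2s}|a|^2)$. Since $R^{d+3/2}\log n=o(n)$, (T1) gives
$$\|\Phi a\|^2\le C\Big(\frac1n\sum_i\Phi a(Z_i)^2+R^{-2s}|a|^2\Big)\quad\text{for all }a.\tag{17}$$

Let $K=\lfloor c_1R\rfloor$ and $\psi_\zeta=2^{d/2}\prod_p\cos(\pi\zeta_pz_p)$ for $\zeta\in\{K+1,\dots,2K\}^d$. Lemma A.2 provides $a_\zeta$ with $|a_\zeta|\le CK^s$ and $\|\Phi a_\zeta-\psi_\zeta\|\le C(K/R)^s$.

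With high probability, for at least half of the $\zeta$, the ridge objective with labels $y_i=\psi_\zeta(Z_i)$ is at most $C(K/R)^{2s}$ at $a_\zeta$. For these $\zeta$ and small $c_1$, (17) gives $\|\tilde g_y-\psi_\zeta\|\le1/2$.

Write $\langle\tilde g_y,\psi_\zeta\rangle=w_\zeta\cdot y$. These labels satisfy $|y|^2\le2^dn$ and $w_\zeta\cdot y\ge1/2$, so $|w_\zeta|^2\ge c/n$. Every $f\in H^1$ satisfies $\|\partial_1f\|^2\ge\pi^2\sum_\zeta\zeta_1^2\langle f,\psi_\zeta\rangle^2$. Therefore
$$\mathbb E_\epsilon\|\partial_1(\hat g-g)\|^2\ge c\,\sigma^2K^{d+2}/n\ge c\,\sigma^2n^{1/(4d+7)}.$$

(ii) Let $P'=\varphi$. If $a_j=c_jv_{1,j}$, then $h_A$ is the gradient of $m^{-1/2}\sum_jc_jP(u_{1,j})$.

Suppose $\sum_ix_iP(v\cdot Z_i+b)=0$ for all $(v,b)$. Choose $v$ with distinct projections $v\cdot Z_i$ and differentiate three times in $b$. This gives a vanishing combination of distinct point masses, so $x=0$.

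Since the Gaussian law has full support, the vectors $(P(u_{1,j}(Z_i)))_{i\le n}$ almost surely span $\mathbb R^n$ for large $m$. Some such potential then interpolates the labels, and both objectives vanish at its gradient. Conversely, zero balance loss makes $h$ a gradient. Zero reconstruction loss then makes its potential interpolate the labels, after adding a constant.

(iii) As in Lemma A.2, with high probability a constant fraction of the second-layer units satisfy $u\ge1$ on $\mathcal Z$. For $m\ge Ck$ there are at least $k+1$ of them, and their parameter vectors almost surely span $\mathbb R^{k+1}$. These units are affine in $\Phi_1$, so their span contains every first-layer feature. ∎

## References

- Babuška, I. and Suri, M. (1992). On locking and robustness in the finite element method. *SIAM J. Numer. Anal.* 29.
- Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR* 18.
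- Belloni, A., Chernozhukov, V., and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98.
- Bietti, A. and Bach, F. (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- Chaudhari, S., Pranav, S., and Moura, J. M. F. (2024). Gradient networks. arXiv:2404.07361.
- Cho, Y. and Saul, L. (2009). Kernel methods for deep learning. *NeurIPS*.
- Daniely, A., Frostig, R., and Singer, Y. (2016). Toward deeper understanding of neural networks. *NeurIPS*.
- Ding, Z., Duan, C., Jiao, Y., and Yang, J. Z. (2024). Semi-supervised deep Sobolev regression. arXiv:2401.04535.
- Dong, J., Wu, Z., Jafarkhani, H., Pezeshki, A., and Tarokh, V. (2024). Offline stochastic optimization of black-box objective functions. arXiv:2412.02089.
- Doumèche, N., Bach, F., Biau, G., and Boyer, C. (2024). Physics-informed machine learning as a kernel method. *COLT*.
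- *Gradient-penalized deep learning under convex losses: joint estimation of functions and their gradients* (2026). arXiv:2612.34297.
- Hoang, M., Fadhel, A., Deshwal, A., Doppa, J., and Hoang, T. N. (2024). Learning surrogates for offline black-box optimization via gradient matching. *ICML*.
- Iwaniec, T. and Lutoborski, A. (1993). Integral estimates for null Lagrangians. *Arch. Rational Mech. Anal.* 125.
- Jacot, A., Şimşek, B., Spadaro, F., Hongler, C., and Gabriel, F. (2020). Implicit regularization of random feature models. *ICML*.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Li, Y., Zhang, H., and Lin, Q. (2023). Kernel interpolation generalizes poorly. arXiv:2303.15809.
- Lorraine, J. and Hossain, S. (2024). JacNet: learning functions with structured Jacobians. arXiv:2408.13237.
- Mendelson, S. (2015). Learning without concentration. *J. ACM* 62.
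- Rakhlin, A. and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
- Ribeiro, A. H., Zachariah, D., Bach, F., and Schön, T. B. (2023). Regularization properties of adversarially-trained linear regression. *NeurIPS*.
- Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* 164.
- Saremi, S. (2019). On approximating ∇f with neural networks. arXiv:1910.12744.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.
- Yang, Y. (2025). Sobolev norm inconsistency of kernel interpolation. arXiv:2504.20617.
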